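# The Worst-Case Running Time of Bethel's Allocation Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bethel (1989) computes the least-cost stratified allocation under $J$ variance constraints by repeatedly correcting the most violated constraint, and suggests on heuristic grounds that convergence is linear. This paper studies the algorithm when it is started, as Bethel recommends, from the costliest single constraint. For $J\ge3$ and relative accuracy $\varepsilon\le1/100$, the worst-case number of iterations is found to be of order
$$J/\varepsilon+J^2\min(J,1/\varepsilon),$$
up to powers of $\log J$. The upper bound does not depend on the variances, the unit costs or the number of strata. The lower bound uses $J-1$ strata and holds even if only the optimum cost is wanted. Convergence need not be linear, and one percent accuracy can require on the order of $J^2/\log^2J$ iterations. Finally, it is shown that shortening the line search reduces the number of iterations to $O(J/\varepsilon+J\log J)$.

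KEY WORDS: Multivariate allocation; Stratified sampling; Frank-Wolfe method; Iteration complexity.

## 1. INTRODUCTION

Allocating a stratified sample under several variance constraints is a convex programming problem (Kokan and Khan 1967). Two simple methods solve it by searching over weighted averages of the constraints. Chromy (1987) rescales all of the weights at each iteration. Bethel (1989) moves weight toward the most violated constraint until that constraint is met. Bethel shows that his algorithm converges, and an analogy with steepest descent leads him to suggest a linear rate.

Bethel's algorithm is the method of Frank and Wolfe (1956), with exact line search, applied to the dual problem. The usual upper bounds for that method involve a curvature constant (Jaggi 2013), which can be infinite here. The bounds of Dvurechensky, Safin, Shtern and Staudigl (2023) allow unbounded curvature but depend on the numerical data. Khachiyan (1996) obtains bounds free of the data for D-optimal design, and Zhao and Freund (2023) extend his analysis to logarithmically homogeneous self-concordant barriers. The allocation objective is not a barrier, however, since it stays finite when a stratum receives no sample.

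Known lower bounds include the zigzagging result of Canon and Cullum (1968) for quadratics, and the result of Halbey et al. (2026) on strongly convex sets. The sparsity bound of Jaggi (2013) applies only while there have been fewer iterations than vertices. None of these shows how the work in the allocation problem grows with the number of constraints.

In this paper the worst case of Bethel's algorithm, with his recommended start, will be determined jointly in the number of constraints and the accuracy, up to powers of $\log J$. To my knowledge, no bound independent of the data was previously available. The answer has three regimes, shown in Table 1. In the first two the delay is due to the exact line search, which can move a great deal of weight while hardly changing the cost. A shorter step removes this delay.

**Table 1.** Worst-case number of iterations, up to constants and powers of $\log J$ ($J\ge3$, $\varepsilon\le1/100$).

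| Accuracy | Iterations |
|---|---|
| $\varepsilon\ge1/J$ | $J^2/\varepsilon$ |
| $1/J^2\le\varepsilon\le1/J$ | $J^3$ |
| $\varepsilon\le1/J^2$ | $J/\varepsilon$ |

## 2. THE ALLOCATION MODEL

Let $x_i$ be the reciprocal of the sample size in stratum $i$, and let $c_i>0$ be the unit cost. The problem is to minimize $\sum_ic_i/x_i$ subject to $x>0$ and $a_j'x\le1$, $1\le j\le J$. Here $a_j$ is the $j$-th column of a nonnegative matrix $A=\{a_{ij}\}$ with no zero row or column. On replacing $a_{ij}$ by $c_ia_{ij}$ and $x_i$ by $x_i/c_i$, we may take $c_i=1$.

For a probability vector $\alpha$, define
$$b=A\alpha,\qquad h(\alpha)=\sum_i\sqrt{b_i},\qquad d_j(\alpha)=\frac1{h(\alpha)}\sum_i\frac{a_{ij}}{\sqrt{b_i}},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. The optimum allocation for the single constraint $b'x\le1$ has sample sizes $h\sqrt{b_i}$ and cost $h^2$. Under this allocation, $d_j$ is the ratio of the $j$-th variance to its bound.

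By formulas (10) and (16) of Bethel (1989), the optimum cost for the full problem is $h_*^2$, where $h_*=\max_\alpha h(\alpha)$. Multiplying the sample sizes by $\max_jd_j$, when this is finite, satisfies every constraint. Hence
$$h(\alpha)^2\le h_*^2\le h(\alpha)^2\max_jd_j(\alpha).\tag{1}$$

Write $\mathbf e_j$ for the $j$-th unit vector, $h_n=h(\alpha^{(n)})$ and $D_n=\max_jd_j(\alpha^{(n)})$. The algorithm is as follows.

1. Let $\alpha^{(0)}$ be a vector $\mathbf e_j$ for which $h(\mathbf e_j)$ is largest.
2. At step $n\ge0$, stop if $D_n\le1$. Otherwise choose $k$ with $d_k(\alpha^{(n)})=D_n$.
3. Put $\alpha^{(n+1)}=(1-t_n)\alpha^{(n)}+t_n\mathbf e_k$, where the length $t_n\in[0,1]$ is chosen to maximize $h_{n+1}$.

Multiplying $A$ by a constant scales all sample sizes and does not change the $\alpha^{(n)}$.

Let $N_{\rm var}(\varepsilon)$ be the first $n$ with $D_n\le1+\varepsilon$. Let $N_{\rm cost}(\varepsilon)$ be the first $n$ with $h_*^2\le(1+\varepsilon)h_n^2$. By (1), $N_{\rm cost}\le N_{\rm var}$. The upper bounds will be proved for $N_{\rm var}$ and the lower bound for $N_{\rm cost}$, so that each applies to both criteria. All of them hold however ties are broken.

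## 3. THE UPPER BOUND

**Theorem 1.** *There is an absolute constant $C$ such that, for every problem with $J\ge2$ constraints and every $0<\varepsilon\le1$, Steps 1-3 give*
$$N_{\rm var}(\varepsilon)\le C\left\{J/\varepsilon+J^2(\log J)\min(J,1/\varepsilon)\right\}.$$

The proof estimates the gain from one step, then bounds the total length of the steps, and finally counts them.

### 3.1 A Single Step

Consider a step from $\alpha$ to $\alpha^+$, with index $k$, length $t$ and $D=d_k(\alpha)>1$. Write $h=h(\alpha)$, $h^+=h(\alpha^+)$ and $b^+=A\alpha^+$. Along the segment $\alpha(s)=(1-s)\alpha+s\mathbf e_k$ the objective is strictly concave, since $a_k\ne b$, and
$$\frac{d}{ds}\log h(\alpha(s))^2=\frac{d_k(\alpha(s))-1}{1-s},\qquad0<s<1.\tag{2}$$
Thus $h^+>h\ge h_0\ge h(\mathbf e_k)$. It follows that $0<t<1$ and $d_k(\alpha^+)=1$.

Let $E$ denote expectation when stratum $i$ has probability $\sqrt{b_i^+}/h^+$, and put
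$$U_i=\sqrt{b_i/b_i^+},\qquad W_i=\sqrt{a_{ik}/b_i^+},\qquad\rho=(1-t)^{-1/2}.$$
Then $(1-t)U^2+tW^2=1$ and $EW^2=d_k(\alpha^+)=1$, so that $EU^2=1$. Since $EU=h/h^+$ and $EW=h(\mathbf e_k)/h^+$,
$$E(1-U)^2=\frac{2(h^+-h)}{h^+},\qquad E(1-W)^2=\frac{2(h^+-h(\mathbf e_k))}{h^+}.\tag{3}$$
Now $1-U^2=(\rho^2-1)(W^2-1)$ and $U\le\rho$, which give $|1-U|\ge(\rho-1)|1-W|$. Therefore
$$h^+-h\ge(\rho-1)^2(h^+-h_0)\ge\tfrac14t^2(h^+-h_0).\tag{4}$$

Because $h\ge h_0$, the first inequality in (4) forces $\rho\le2$. Hence $t\le3/4$ and $1-t\ge e^{-2t}$. Using $b^+\ge(1-t)b$ and $h^+\ge h$, we obtain, for every $j$,
$$d_k(\alpha^+)=1,\qquad d_j(\alpha^+)\le\rho\,d_j(\alpha)\le e^td_j(\alpha),\qquad\alpha_j^+\ge e^{-2t}\alpha_j.\tag{5}$$

A second estimate involves $r=\sqrt{\alpha_k^+/\alpha_k}\ge1$, with $r=\infty$ if $\alpha_k=0$. Suppose that $r$ is finite. Then $b^+\le r^2b$, so that $U\ge1/r$. Also $D\,EU=E(W^2/U)$ and $t(W^2-U^2)=1-U^2$. Since $E(1-U^2)=0$,
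$$t(D-1)\frac h{h^+}=E\,\frac{1-U^2}U=E\left[(1-U)^2\left(1+\frac1U\right)\right]\le2r\,E(1-U)^2.$$
Combining this with (3),
$$h^+-h\ge\frac{t(D-1)h}{4r}.\tag{6}$$

### 3.2 The Total Length of the Steps

Scale $A$ so that $h_*=1$. Consider any finite initial sequence of steps with $D_n>1+\varepsilon$ throughout, and let $T$ be the sum of their lengths. Define
$$z_n=1+\varepsilon-h_n\in[\varepsilon,2],\qquad y_n=\frac{h_n-h_0}{z_0}=1-\frac{z_n}{z_0}\in[0,1).$$
By (1), $(D_n-1)h_n\ge2(1-h_n)$. Also $(D_n-1)h_n\ge\varepsilon h_n$. Hence
$$z_n=(1+\varepsilon)(1-h_n)+\varepsilon h_n\le2(D_n-1)h_n.\tag{7}$$
Write $r_n$ for the value of $r$ at step $n$. Formulas (4), (6) and (7) give
$$y_{n+1}\ge y_n\exp(t_n^2/4),\qquad z_{n+1}\le z_n\exp\{-t_n/(8r_n)\},\tag{8}$$
the second inequality being trivial when $r_n=\infty$.

For $\lambda\ge1$, call a sequence of consecutive steps a *$\lambda$-window* if its total length is between $\lambda$ and $2\lambda$. Every $\lambda$-window satisfies at least one of
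$$\text{(a)}\ \ \sum t_n/r_n\ge\tfrac12e^{-3\lambda},\qquad\qquad\text{(b)}\ \ \sum t_n^2\ge\frac{\lambda^2}{16J}.$$

To see this, call a step of the window *steep* if $r_n>e^{3\lambda}$. If $m<n$ are steep steps with the same index $k$, then (5) gives
$$\alpha_k^{(n+1)}\ge e^{6\lambda}\alpha_k^{(n)}\ge e^{6\lambda}e^{-4\lambda}\alpha_k^{(m+1)}\ge e^2\alpha_k^{(m+1)}.$$
A steep step also satisfies $(1-e^{-6})\alpha_k^{(n+1)}\le t_n\le\alpha_k^{(n+1)}$. Summing a geometric series, the steep steps with index $k$ have total length at most twice the length of the last one. By the Cauchy-Schwarz inequality, all steep steps together have length at most $2(J\sum t_n^2)^{1/2}$. If (b) fails, this is less than $\lambda/2$, and the remaining steps give (a).

The effect of each kind of window follows from (8). A window of type (a) decreases $\log z$ by at least $e^{-3\lambda}/16$, and so leaves
$$y\ge1-\exp(-e^{-3\lambda}/16)\ge e^{-3\lambda}/32\ge e^{-7\lambda}.$$
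A window of type (b) multiplies $y$ by at least $\exp\{\lambda^2/(64J)\}$.

Now cut the steps into successive windows, as specified below, until they run out. This is possible because $t_n\le3/4$. Let $\lambda_0$ be the least power of two exceeding $32J$. A $\lambda_0$-window cannot be of type (b), since $\sum t_n^2\le2\lambda_0$. One such window therefore gives $y\ge e^{-7\lambda_0}$.

Once $y\ge e^{-14\lambda}$, at most $\lceil448J/\lambda\rceil$ further $\lambda$-windows give $y\ge e^{-7\lambda}$. Their total length is at most $896J+2\lambda$. Taking $\lambda=\lambda_0/2,\lambda_0/4,\ldots,1$ in turn, we reach $y\ge e^{-7}$ within total length $O(J\log J)$.

After that, use 1-windows. At most $448J$ of these are of type (b), since $y<1$. At most $16e^3\log(2/\varepsilon)$ are of type (a), since $\varepsilon\le z\le2$. Thus
$$T=O\{J\log J+\log(1/\varepsilon)\}.\tag{9}$$

### 3.3 The Number of Steps

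Divide the same steps into blocks of $J+1$, with at most $J$ left over. Let $z$ be the value of $z_n$ at the end of a given block. Some step $n$ in the block repeats an index used earlier in that block. By (5) and (7), the total length of the block is at least
$$\log D_n\ge\log(1+z/2)\ge z/4.\tag{10}$$
There are consequently at most $4T/\varepsilon$ blocks. With (9), this proves Theorem 1 when $\varepsilon\ge1/J$.

Suppose that $\varepsilon<1/J$, and put $\underline t=\varepsilon/\{8(J+1)\}$. Call a step a *jump* if $r_n>2$ and $t_n\ge\underline t$. The quantity $\alpha_k^{(n)}/\prod_{l<n}(1-t_l)$ is nondecreasing in $n$ and is at most $e^{2T}$. It is at least $\underline t$ after the first jump with index $k$, and each later jump with that index multiplies it by more than 4. The number of jumps is therefore at most
$$J\{1+2T+\log(1/\underline t)\}=O(J^2\log J+1/\varepsilon).$$
Here we have used (9) and $J\log(1/\varepsilon)\le J\log J+1/\varepsilon$.

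In a block without a jump, the steps shorter than $\underline t$ have total length at most $z/8$. By (10), the steps with $r_n\le2$ then have total length at least $z/8$. By (8), the value of $z_n$ at the start of the block was at least $z(1+z/128)$. Thus $1/z_n$ increases during the block by at least $1/(128+z)\ge1/130$, and there are at most $130/\varepsilon$ such blocks.

In all there are $O(J^2\log J+1/\varepsilon)$ blocks, which completes the proof of Theorem 1.

## 4. SENSITIVITY OF RUNNING TIME TO SMALL DOMAINS

A constraint on a very small domain has almost no effect on the cost. Its weight is nevertheless eroded by every other step, so that it must be corrected again and again. This section makes that observation precise for use in the examples.

Suppose that a problem has the following properties, for some $N$ and $M$.

- The starting constraint is unique, and its column is positive.
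- For $0\le n\le N$, the most violated constraint is unique and $1<D_n\le3/2$.
- $(1+\varepsilon)h_N^2<h_*^2$.
- There are integers $0=n_0<n_1<\cdots<n_M\le N$ with
$$\sum_{n_{s-1}\le n<n_s}t_n>4(D_{n_s}-1),\qquad1\le s\le M.\tag{11}$$

Then, for any $m\ge0$, one can add $m$ strata and $m$ constraints so that the enlarged problem has
$$N_{\rm cost}(\varepsilon)\ge N+mM.\tag{12}$$

To verify this, give the $\ell$-th new constraint the coefficient $\nu>0$ in the $\ell$-th new stratum, and make all other new entries zero. Let $\nu\to0$ with everything else fixed. The symbols $\alpha^{(n)},h_n,t_n,D_n$ will continue to refer to the original problem. Steps in the enlarged problem will be called old or new according to the constraint chosen, and the old steps will be numbered from 0.

For small $\nu$ the starting constraint is unchanged. If $\gamma_\ell$ is the weight of new constraint $\ell$, its variance ratio is $\sqrt{\nu/\gamma_\ell}/h$. By (5), choosing it makes $\gamma_\ell=\nu/h^2$, and no other step increases $\gamma_\ell$. Thus $\gamma_\ell\le\nu/h_0^2$ at all times. The new constraints therefore have total weight $O(\nu)$, and the new strata contribute $O(\nu)$ to $h$. Both statements also hold along every old line search.

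New steps do not change the ratios of the old weights. It follows by induction on $n\le N$ that, whenever exactly $n$ old steps have been completed, the old weights are $\alpha^{(n)}+o(1)$. Indeed, $A\alpha^{(n)}$ is positive, so the old variance ratios converge to their original values, and the next old step has its original index. Its line search objective converges uniformly to the original one, which has a unique maximizer, so its length is $t_n+o(1)$.

The algorithm cannot stop during this period, since $D_n>1$. Nor can it meet the cost criterion, since adding constraints does not lower the optimum cost. We may thus suppose that old steps $0,\ldots,N$ all occur, since otherwise there is nothing to prove.

By concavity and (2),
$$h_{n+1}/h_n\le1+t_n(D_n-1)/2\le e^{t_n/4}.$$
Old step $n$ multiplies $\sqrt{\nu/\gamma_\ell}$ by at least $e^{t_n/2}-o(1)$, and steps on other new constraints do not decrease it.

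Suppose that constraint $\ell$ is not chosen between old steps $n_{s-1}$ and $n_s$. If it has not been chosen earlier either, its variance ratio is infinite. Otherwise it was last chosen when $p\le n_{s-1}$ old steps had been completed, and its ratio just before old step $n_s$ is at least
$$\exp\Big(\tfrac14\sum_{p\le n<n_s}t_n\Big)-o(1).$$
By (11), this exceeds every old ratio when $\nu$ is small, contradicting Step 2. Each new constraint is therefore chosen in each of the $M$ intervals, which proves (12).

## 5. EXAMPLES

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $J\ge3$ and $0<\varepsilon\le1/100$, there is a problem with $J$ constraints and $J-1$ strata for which Steps 1-3 give*
$$N_{\rm cost}(\varepsilon)\ge c\left\{\frac J\varepsilon+\frac{J^2}{\log^2J}\min\left(\frac J{\log J},\frac1\varepsilon\right)\right\}.$$

It suffices to obtain the two terms from separate examples. The second is needed only for large $J$, since for bounded $J$ it is at most a constant multiple of the first.

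### 5.1 Two Strata and Three Constraints

Take $a_1=(9,4)'$, $a_2=(15,0)'$ and $a_3=(0,15)'$. These describe one overall estimate and one estimate for each stratum. The algorithm starts from $a_1$, with sample sizes $(15,10)$, and the optimum is $(15,15)$. The iterates zigzag in the manner studied by Canon and Cullum (1968), and here they can be followed exactly.

Divide $A$ by 15, so that $h_*^2=2$. Suppose that the sample sizes are $(1,u)$, with $2/3\le u<1$. Then
$$h^2=1+u,\qquad b=(1,u^2)'/(1+u).$$
The variance ratios are $d_2=1$, $d_3=1/u$ and $d_1\le13/(15u)$, so the third constraint is chosen. By (5), the new sample sizes have the form $(u^+,1)$, and $b^+=((u^+)^2,1)'/(1+u^+)$. A move toward $(0,1)'$ preserves $b_1/(1-b_2)$. Therefore
$$u^+=\frac1{1+u-u^2},\qquad\frac1{1-u^+}=\frac1{1-u}+1+\frac1u.$$

The same calculation applies with the strata interchanged. Starting from $u_0=2/3$, we find that $u_n$ increases and that $3+2n\le1/(1-u_n)\le3+5n/2$. Thus
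$$\frac1{6+5n}\le1-\frac{h_n^2}{h_*^2}\le\frac1{6+4n}\qquad\text{for all }n\ge0.\tag{13}$$
In particular, convergence is not linear.

Next, $1-t=b_1^+/b_1\le(u^+)^2$, so that $t_n\ge\frac53(1-u_{n+1})$. Also $D_n-1\le\frac32(1-u_n)\le\frac12$. Hence (11) holds with $n_s=4s$. Take
$$M=\lfloor(1/\varepsilon-6)/20\rfloor\ge1/(40\varepsilon),\qquad N=4M.$$
By (13), $h_N^2\le(1-\varepsilon)h_*^2$. All of the conditions of Section 4 are met, and (12) with $m=J-3$ gives $N_{\rm cost}(\varepsilon)\ge J/(40\varepsilon)$.

### 5.2 A Ring of Constraints

In the second example the algorithm cycles through $L$ nearly identical constraints. Each is violated, when its turn comes, because of one very small stratum. Meanwhile three constraints that would raise the cost appreciably are never chosen. The cycle lasts a long time for a familiar reason: successive projections onto slowly turning lines lose length only to second order in the angle.

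**Construction.** Let $L$ be large, put
$$\theta=2\pi\lceil4\log L\rceil/L,\qquad\sigma=\theta^3,$$
and suppose first that $\theta\le\varepsilon\le1/100$. All implied constants below are absolute, and $o(1)$ refers to $L\to\infty$, uniformly in $\varepsilon$ and in the step number.

There are three main strata and $L$ small strata, the latter indexed modulo $L$. Identify the Euclidean plane with the complex numbers, and let $\omega_1,\omega_2,\omega_3$ be the cube roots of unity. For $|\zeta|\le1$, define
$$B_i(\zeta)=\tfrac19\{1+\sigma\langle\zeta,\omega_i\rangle\},\qquad f(\zeta)=\sum_{i=1}^3\sqrt{B_i(\zeta)}.$$
Since $\sum\omega_i=0$ and $\sum\langle\zeta,\omega_i\rangle\omega_i=3\zeta/2$,
$$f(\zeta)=1-\sigma^2|\zeta|^2/16+O(\sigma^3),\qquad\nabla f(\zeta)=-\sigma^2\zeta/8+O(\sigma^3).\tag{14}$$

Let $\xi_n=e^{\mathrm in\theta}$, which is periodic with period $L$, and let $\zeta_0=\xi_{-1}(1-\mathrm i)/2$. For $1/4\le q\le3/4$, put
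$$\kappa(q)=q(1-\cos\theta)+\sqrt{q(1-q)}\,\sin\theta,\qquad\tau(q)=\frac{\kappa(q)}{1-q+2\kappa(q)}.$$
On this interval $\kappa$, $\tau$ and $d\tau/dq$ are $O(\theta)$. Also $t_*=\tau(1/2)$ satisfies $t_*=\theta+O(\theta^2)$. Define
$$\eta=36\varepsilon^2t_*(1-t_*)^{L-1},\qquad w_k^{(0)}=\sum_{l<0,\ l\equiv k}t_*(1-t_*)^{-l-1},$$
where congruences are modulo $L$. The $w_k^{(0)}$ are positive, are $O(\theta)$, and sum to one. For large $L$ we have $(L-1)t_*\ge25\log L$, so that $\eta\le L^{-25}$ and
$$L\sqrt\eta\le\sigma^3.\tag{15}$$
The $L+4$ constraints are given in Table 2.

**Table 2.** Coefficients $a_{ij}$ for the ring example.

| Constraint | Main strata | Small strata |
|---|---|---|
| Start | $B(\zeta_0)$ | $\eta w^{(0)}$ |
| Ring $k$, $0\le k<L$ | $B(\xi_k)$ | $\eta$ in stratum $k$, otherwise 0 |
| Domain $i$, $1\le i\le3$ | $(1+2\varepsilon)/3$ in stratum $i$, otherwise 0 | 0 |

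By (14) and (15), $h(\mathbf e_j)$ is $1-\sigma^2/32+O(\sigma^3)$ for the start constraint and $1-\sigma^2/16+O(\sigma^3)$ for a ring constraint. It is below $0.6$ for a domain constraint. Step 1 therefore selects the start constraint. Equal weights on the three domain constraints show that
$$h_*^2\ge1+2\varepsilon.\tag{16}$$

It will be shown that, for a small absolute constant $c_0\le1$ and all $n\le N=\lfloor c_0/(L\theta^3)\rfloor$, ring constraint $n$ (modulo $L$) is the unique most violated constraint at step $n$, and
$$4\varepsilon\le D_n-1\le9\varepsilon,\qquad t_n\ge\theta/2.\tag{17}$$
While the constraints are taken in this order, $A\alpha^{(n)}$ has the form $(B(\zeta_n),\eta w^{(n)})$. Here $w^{(n)}$ is a positive probability vector and $\zeta_{n+1}=(1-t_n)\zeta_n+t_n\xi_n$. In particular, $h_n=1+O(\sigma^2)$. Write $q_n=|\zeta_n|^2$. The induction on $n$ has two parts.

**The line search.** Suppose that step $n$ moves toward ring constraint $n$. For $\theta/2\le s\le2\theta$, the small stratum belonging to that constraint contributes $O(\sqrt{\eta/\theta})$ to $dh/ds$. Each other small stratum contributes $O(\sqrt\eta)$. By (14) and (15), there is an absolute constant $C_1$ such that, on this interval,
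$$\frac{dh}{ds}=-\frac{\sigma^2}8\Big\{\langle\zeta_n+s(\xi_n-\zeta_n),\,\xi_n-\zeta_n\rangle+\beta(s)\Big\},\qquad|\beta(s)|\le C_1\sigma.\tag{18}$$

Assume that $q_n=1/2+o(1)$ and that
$$|\langle\zeta_n,\xi_{n-1}-\zeta_n\rangle|\le C_1\sigma,\qquad\operatorname{Im}(\zeta_n/\xi_{n-1})<0.\tag{19}$$
These conditions hold for $n=0$. They imply $\zeta_n/\xi_{n-1}=q_n-\mathrm i\sqrt{q_n(1-q_n)}+O(\sigma)$. Rotating through the angle $\theta$ gives
$$\langle\zeta_n,\xi_n-\zeta_n\rangle=-\kappa(q_n)+O(\sigma),\qquad|\xi_n-\zeta_n|^2=1-q_n+2\kappa(q_n)+O(\sigma).$$
The expression in braces in (18) is therefore $\{1-q_n+2\kappa(q_n)\}\{s-\tau(q_n)\}+O(\sigma)$.

Since $\tau(q_n)=\theta(1+o(1))$, the derivative changes sign between $\theta/2$ and $2\theta$. By concavity $t_n$ lies in this interval. Solving for the zero of (18) and expanding $|\zeta_{n+1}|^2$, we obtain
$$t_n=\tau(q_n)+O(\sigma),\qquad q_{n+1}-q_n=O(\theta^2).\tag{20}$$

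Now $\xi_n-\zeta_{n+1}=(1-t_n)(\xi_n-\zeta_n)$, so the vanishing of (18) at $t_n$ gives the first part of (19) for $n+1$, with the same constant $C_1$. The second part follows from $\operatorname{Im}(\zeta_{n+1}/\xi_n)=(1-t_n)\operatorname{Im}(\zeta_n/\xi_n)<0$. The constants in (20) thus depend neither on $n$ nor on $c_0$.

**The choice of constraint.** Suppose that steps $0,\ldots,n-1$ have gone as described, where $n\le N$. By (20), $q_l=1/2+O(c_0/(L\theta))=1/2+o(1)$ for $l\le n$, as was assumed above. Set $t_l=t_*$ for $l<0$. Then (20) gives, for all $l<n$ and an absolute constant $C_2$,
$$t_l-t_{l-1}=O(\theta^3),\qquad|t_l-t_*|\le C_2(c_0/L+\theta^3).\tag{21}$$
In particular, $t_l=\theta(1+o(1))$. The choice of $w^{(0)}$ ensures that
$$w_j^{(n)}=\sum_{l<n,\ l\equiv j}\pi_l,\qquad\text{where }\ \pi_l=t_l\prod_{l<p<n}(1-t_p).$$
By (21), $\pi_l/\pi_{l-1}=t_l/\{t_{l-1}(1-t_l)\}\ge1+\theta/2$ for $l<n$.

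Let $k\equiv n$. Comparing the sums term by term, and noting that $(1+\theta/2)^{-L}\to0$, we have
$$w_j^{(n)}\ge(1+\theta/2)\,w_k^{(n)}\quad(j\ne k),\qquad w_k^{(n)}=\pi_{n-L}(1+o(1)).\tag{22}$$
By (21) again, the logarithm of $\pi_{n-L}/\{t_*(1-t_*)^{L-1}\}$ has absolute value at most $2C_2c_0+o(1)$. Fix $c_0\le1/(4C_2)$. Then $w_k^{(n)}$ is within a factor of 2 of $t_*(1-t_*)^{L-1}$, so that
$$R=\sqrt{\eta/w_k^{(n)}}\in[4.2\varepsilon,\ 8.5\varepsilon].$$

For any $|\xi|\le1$, the fact that $B$ is affine gives
$$\sum_iB_i(\xi)/\sqrt{B_i(\zeta_n)}=f(\zeta_n)+2\langle\nabla f(\zeta_n),\xi-\zeta_n\rangle=1+O(\sigma^2).$$
Using (22) and $w_k^{(0)}\le1/2$, the variance ratios are as follows.

- Ring constraint $k$ has ratio $1+R+O(\sigma^2)$.
- Every other ring constraint has ratio at most $1+R(1-\theta/5)+O(\sigma^2)$.
- The start constraint has ratio $1+\sum_jw_j^{(0)}\sqrt{\eta/w_j^{(n)}}+O(\sigma^2)$, which is at most $1+R(1-\theta/10)+O(\sigma^2)$.
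- Each domain constraint has ratio $1+2\varepsilon+O(\sigma)$.

Since $\varepsilon\ge\theta$ and $\sigma=\theta^3$, the first of these is strictly the largest for large $L$. This completes the induction and proves (17).

**The number of steps.** By (16), $(1+\varepsilon)h_N^2<h_*^2$. By (17), condition (11) holds with $n_s=s\lceil80\varepsilon/\theta\rceil$. Because $\varepsilon\ge\theta$ and $L\theta^2\to0$, the number $M=\lfloor N/\lceil80\varepsilon/\theta\rceil\rfloor$ of intervals is of order $1/(L\theta^2\varepsilon)$, that is, of order $L/(\varepsilon\log^2L)$.

Take $L=\lfloor J/2\rfloor$ and $m=J-L-4$ in (12). The enlarged problem has $J$ constraints and $J-1$ strata, and $N_{\rm cost}(\varepsilon)$ is at least a constant times $J^2/(\varepsilon\log^2J)$.

If $\varepsilon<\theta$, use the problem constructed for accuracy $\theta$. Then $N_{\rm cost}(\varepsilon)\ge N_{\rm cost}(\theta)$, which is at least a constant times $J^3/\log^3J$. This proves Theorem 2.

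## 6. PROGRAMMING CONSIDERATIONS

Bethel carries out Step 3 by a binary search for the point where $d_k=1$. In the ring example most of the violation disappears very early in the step, and the rest of the step mainly erodes the other weights. This suggests the following replacement.

3′. Put $\delta_n=\min(D_n-1,1)$, and move toward $\mathbf e_k$ only until $d_k=1+\delta_n/2$.

Such a point exists, because $d_k(\mathbf e_k)=1$. By (2) and concavity, $d_k-1$ decreases along the segment while it is positive and is nonpositive afterwards. The same binary search can therefore be used.

**Theorem 3.** *For every problem with $J$ constraints and every $0<\varepsilon\le1$, Steps 1, 2 and 3′ give*
$$N_{\rm var}(\varepsilon)\le48J/\varepsilon+16J\log J+8J.$$

To verify this, put $s_n=-\log(1-t_n)$. Integrating (2) gives
$$\log(h_{n+1}^2/h_n^2)\ge\delta_ns_n/2.\tag{23}$$
Let $\Psi=\sum_j\log\bar d_j$, where $\bar d_j$ is the point of $[1,2]$ nearest to $d_j$. Step $n$ reduces the chosen term by $\log\{(1+\delta_n)/(1+\delta_n/2)\}\ge\delta_n/4$. Since $h$ increases and $b^+\ge(1-t_n)b$, it raises each other term by at most $s_n/2$.

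Following Khachiyan (1996), divide the run into phases over which the violation is halved. Suppose that $K$ consecutive steps, beginning with step $p$, all have $\delta_n\ge\delta/2$. Since $\Psi\ge0$, we have $K\delta/8\le\Psi_p+(J/2)\sum s_n$. By (23),
$$K\le\frac{8\Psi_p}\delta+\frac{16J}{\delta^2}\log\frac{h_*^2}{h_p^2}.\tag{24}$$

At the start $\Psi_0\le J$, and $h(\alpha)\le\sum_j\sqrt{\alpha_j}\,h(\mathbf e_j)\le\sqrt J\,h_0$ for every $\alpha$. Taking $\delta=1$ in (24) shows that $D_n\le3/2$ is reached within $8J+16J\log J$ steps.

If $D_p\le1+\delta$ with $\delta\le1$, then $\Psi_p\le J\delta$ and, by (1), $\log(h_*^2/h_p^2)\le\delta$. By (24), $D_n\le1+\delta/2$ is reached within $24J/\delta$ further steps. Summing over those $\delta=1/2,1/4,\ldots$ which exceed $\varepsilon$ proves Theorem 3.

## 7. DISCUSSION

For $J\ge3$ and $\varepsilon\le1/100$, the bounds in Theorems 1 and 2 differ by a factor $O(\log^4J)$. If also $\varepsilon\le1/(J^2\log J)$, they differ only by a constant. Theorem 3 shows that shortening the steps improves the worst case by a factor of $J$, apart from logarithms, throughout the first regime of Table 1. The exact logarithmic factors have not been determined. Neither has the worst case when there are far fewer strata than constraints, or when the starting constraint is arbitrary.

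The lower bound does not apply to Chromy's iteration, which takes the new $\alpha_j$ proportional to $\alpha_jd_j^2$. That iteration is a multiplicative gradient method of the kind analysed by Arimoto (1976) and by Chu and Li (2026). Theorem 7 of the latter paper applies to $-\log h^2$, with their parameters $(\theta,\mu,L)=(-1,0,1/2)$, and gives $\log(h_*^2/h_n^2)\le(\log J)/(2n)$ from equal initial weights. For one percent accuracy in cost, Chromy's method thus needs $O(\log J)$ iterations, while Bethel's can need on the order of $J^2/\log^2J$. This is consistent with Bethel's own experience that Chromy's method is the faster.

Finally, these are worst-case results in exact arithmetic, for the continuous model without bounds on the stratum sample sizes. The ring example uses coefficients of widely different magnitudes and is not meant to resemble a survey. The example of Section 5.1, on the other hand, has an ordinary form. Its slow convergence arises because the starting constraint is slack at the optimum, and the algorithm can remove its weight only by dilution.
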